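Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# A sharp ceiling for over-relaxed adaptive stepsizes in inertial algorithms for a class of linear split variational inclusion problems

**Abstract.** We determine how large the norm-free stepsizes $\lambda_n$ in the inertial algorithms of Zhou, Tan and Li can be in the long run. We consider problems whose first monotone mapping is zero and whose second is affine and self-adjoint. The two starting points coincide, and the anchor is absent or is a solution. For a consistent equation $Az=y$, a relaxation factor $\sigma\in(1,2)$, a generic starting point and arbitrary inertial parameters in $[0,1]$, we prove that
$$\limsup_{n\to\infty}\lambda_n\|A\|^2\le 2+\frac{\max\{3-2\sigma,0\}^2}{4(\sigma-1)}.$$
The constant is optimal for every such $\sigma$. For variable relaxation factors bounded away from one from above, we also show that no stepsize exceeds an earlier one by more than a dimension-free factor. If the inertia is bounded away from one and a smallness condition holds, this gives iteration lower bounds linear in the condition number, however the parameters are tuned.

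**KEYWORDS:** split variational inclusion problem, inertial method, adaptive stepsize, over-relaxation, lower bound

**MSC Classification:** 47J25; 65F10; 65J10; 65K15

## 1 | INTRODUCTION

The CQ algorithm of Byrne [1] solves the split feasibility problem with a fixed stepsize in $(0,2/\|A\|^2)$. López et al. [2] replaced this stepsize by a Polyak-type quotient, which can be computed without knowing $\|A\|$. Zhou, Tan and Li [3] combined that quotient with inertia and obtained two strongly convergent algorithms for the split variational inclusion problem. They allow relaxation factors $\sigma_n$ in any compact subinterval of $(0,2)$, and they report fast convergence with $\sigma_n=3/2$ and inertia at most $1/2$.

For a linear equation, the adaptive stepsize is at least $\sigma_n/\|A\|^2$, and its formula allows values larger than this by the condition number of $A^*A$. One may therefore hope to improve the results of [3] by tuning relaxation and inertia so that very long steps recur. We determine how far this is possible under over-relaxation.

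The closest earlier work concerns gradient methods for quadratics. Akaike [4] described the two-step oscillation of steepest descent by treating the iteration as a transformation of measures on the spectrum, and we use his viewpoint. Raydan and Svaiter [5] observed that varying the relaxation factor can speed up steepest descent considerably. For a constant factor above one and no inertia, Haycroft et al. [6] used a monotone functional of two spectral moments. This is the nearest precursor of our Theorem 2, but the functional depends on the factor and does not account for inertia.

More recently, He et al. [7] constructed special planar trajectories on which the Polyak stepsize with a constant factor behaves like a fixed stepsize, and found them unstable under under-relaxation. Goujaud et al. [8] showed that a different method, heavy ball with Polyak stepsizes and adaptive momentum, has the optimality of conjugate gradients.

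Our bounds concern every trajectory, and they allow the parameters to be chosen with full knowledge of the problem. Under conditions (C1)–(C3) below, which specify the linear problems, the anchor and the over-relaxation, we obtain the following results.

(i) The stepsizes have an explicit asymptotic ceiling that does not depend on the inertia (Theorem 1).

(ii) The ceiling is optimal, already in $\mathbb R^2$ (Example 5.1). For linear equations and constant $\sigma\in(1,2)$, it equals Byrne's bound exactly when $\sigma\ge3/2$.

(iii) One has $\lambda_n\le C\lambda_k$ for all $k\le n$, where $C$ is independent of the operator, the dimension, the starting point and the inertia (Theorem 2).

(iv) For inertia at most $\alpha<1$ and under the smallness condition (16), the convergence factor is at least $1-O(1/\kappa)$, where $\kappa$ is the condition number (Theorem 3).

Sect. 2 states the problem and proves an elementary inequality. Sect. 3 contains the two stepsize bounds, and Sect. 4 applies them. Sect. 5 gives the extremal examples.

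## 2 | STATE OF PROBLEM AND PRELIMINARIES

### 2.1 | State of problem

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $B_i$ be maximal monotone on $\mathcal H_i$. The split variational inclusion problem asks for $z$ such that
$$0\in B_1(z)\quad\text{and}\quad 0\in B_2(Az).$$
Its solution set $\Gamma$ is assumed nonempty. Fix $\gamma>0$ and write $J=(I+\gamma B_2)^{-1}$. We consider the following class.

**(C1)** $B_1=0$ and $(I-J)(v)=G(v-y)$, where $y\in\mathcal H_2$ and $G$ is self-adjoint with spectrum in $\{0\}\cup[g,1]$ for some $g\in(0,1]$.

If $B_2$ is the normal cone of a closed affine subspace, then (C1) holds with $g=1$. In particular, the equation $Az=y$ corresponds to $G=I$. If $B_2(v)=D(v-y)$, where $D$ is bounded and self-adjoint with spectrum in $\{0\}\cup[d,\infty)$ and $d>0$, then (C1) holds with $g=\gamma d/(1+\gamma d)$.

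Put $M=A^*GA$, and let $E$ be its spectral measure. Then $\Gamma=z^*+\ker M$ for every $z^*\in\Gamma$.

### 2.2 | Preliminaries

For $1<a<2$, define
$$\rho(a)=\begin{cases}\dfrac1{4a(a-1)},&a\le3/2,\\[2mm]\dfrac{2-a}{a},&a\ge3/2,\end{cases}\qquad K(a)=1+\rho(a).$$
A direct calculation gives
$$aK(a)=2+\frac{\max\{3-2a,0\}^2}{4(a-1)}.\tag{1}$$
The next lemma supplies the weight from which the sharp constant is obtained.

**Lemma 1.** Let $1<a<2$ and $\rho'>\rho(a)$. There are $s\in(2/a-1,1)$, $\theta\in(0,1)$ and a continuous function $\varphi:[0,s]\to[1,\infty)$ with the following property. For each $\ell\in(0,1/a]$, there are $\xi\in[0,\theta]$ and $\zeta\ge0$ such that
$$\varphi(x)\Big(\frac{x-\ell}{1-\ell}\Big)^2\le\xi\varphi(x)+\zeta(a\ell-x)\quad(0\le x\le s),\qquad \zeta(1-a\ell)\le(1-\xi)\rho'.\tag{2}$$

*Proof.* **Case 1: $a\le3/2$.** Put $\Lambda=1/(2a-1)$. Since $\Lambda-(2/a-1)=2(a-1)^2\Lambda/a>0$, we can choose $s\in(2/a-1,\Lambda)$. Set
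$$\varphi(x)=\frac{\Lambda}{\Lambda-x},\qquad \xi=\Big(\frac{\Lambda-\ell}{1-\ell}\Big)^2,\qquad \zeta=\frac{\Lambda\omega}{(1-\ell)^2},$$
with $\omega\ge0$ to be chosen. As $\ell$ runs from $0$ to $1/a$, the quotient $(\Lambda-\ell)/(1-\ell)$ decreases from $\Lambda$ to $-\Lambda$. Hence $\xi\le\theta:=\Lambda^2<1$.

We have
$$(x-\ell)^2-(\Lambda-\ell)^2=(\Lambda-x)(2\ell-\Lambda-x),\qquad (1-\ell)^2-(\Lambda-\ell)^2=4(a-1)\Lambda(a\Lambda-\ell).$$
Thus (2), even with $\rho(a)$ in place of $\rho'$, follows from
$$2\ell-\Lambda-x\le\omega(a\ell-x)\quad(0\le x\le\Lambda),\qquad a\omega(1-a\ell)\le a\Lambda-\ell.\tag{3}$$
Note that $a\Lambda>1/a$. If $\ell=1/a$, then $\omega=1$ satisfies (3).

Otherwise, take $\omega=(a\Lambda-\ell)/(a(1-a\ell))$. The second condition in (3) is then an equality. The first is affine in $x$, so it suffices to check the endpoints. At $x=0$,
$$\omega a\ell-(2\ell-\Lambda)=\frac{(\ell-\Lambda)^2}{\Lambda(1-a\ell)}\ge0.$$
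At $x=\Lambda$, write $\varepsilon=a-1$ and $\ell=\Lambda(1+v)$. Then
$$a(1-a\ell)\big[\omega(a\ell-\Lambda)-2(\ell-\Lambda)\big]=\Lambda^2\big[\varepsilon^2-(a+1)\varepsilon v+a(2a-1)v^2\big].$$
This is nonnegative because $(a+1)^2-4a(2a-1)=-(a-1)(7a+1)<0$.

**Case 2: $a>3/2$.** Take $s=1/2$ and $\varphi=1$. The derivative of
$$\psi(\ell)=\frac{\ell(1-a\ell)}{a(1-\ell)^2}$$
has the sign of $1-(2a-1)\ell$. So $\psi$ decreases on $[1/2,1/a]$, and $\psi(1/2)=\rho(a)$. Choose $\ell_0\in[3/8,1/2)$ such that $\psi\le\rho'$ on $[\ell_0,1/a]$, and put $\theta=\ell_0^2/(1-\ell_0)^2$.

For $\ell<\ell_0$, take $\xi=\theta$ and $\zeta=0$. This works because $-\sqrt\theta\le(x-\ell)/(1-\ell)\le1/2\le\sqrt\theta$.

For $\ell\ge\ell_0$, take $\xi=0$ and $\zeta=\ell/(a(1-\ell)^2)$. The second inequality in (2) becomes $\psi(\ell)\le\rho'$. The first becomes $x\,(x-(2-1/a)\ell)\le0$, which holds since $(2-1/a)\ell\ge1/2$. □

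## 3 | TWO BOUNDS FOR THE ADAPTIVE STEPSIZE

Fix $z^*\in\Gamma$. We study the scheme
$$\begin{cases}t_n=z_n+\alpha_n(z_n-z_{n-1}),\\ u_n=t_n-\lambda_nA^*(I-J)At_n,\\ z_{n+1}=\tau_nz^*+(1-\tau_n)u_n,\end{cases}\qquad \lambda_n=\frac{\sigma_n\|(I-J)At_n\|^2}{\|A^*(I-J)At_n\|^2},\tag{4}$$
which stops if $t_n\in\Gamma$. The parameters are subject only to the following conditions.

**(C2)** $z_0=z_1\notin\Gamma$, $\ 0\le\alpha_n\le1$ and $0\le\tau_n\le\tau<1$.

**(C3)** $g\sigma_n\ge a>1$ and $\sigma_n\le b<2$.

*Remark 1.* For $B_1=0$ and a constant resolvent parameter, (4) contains three methods.

(1) With $\tau_n=0$, it is the inertial version of the method of [2]. Here $z^*$ is only a reference point.

(2) It is Algorithm 1 of [3] with $h(z)=z^*+\mu(z-z^*)$ and $0\le\mu<1$, after the weight $(1-\mu)\tau_n$ is renamed $\tau_n$. The contraction $h(z)=z/2$ used in [3] has this form when $0\in\Gamma$.

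(3) If $z^*=0$, it is Algorithm 2 of [3], after $\sigma_n$ and $\lambda_n$ are multiplied by the factor $\theta_n/(1-\tau_n)$ of that algorithm. Condition (C3) then refers to the modified $\sigma_n$.

*Remark 2.* When $\sum\tau_n=\infty$, linear convergence to a solution is possible only if the anchor is that solution. Indeed, for an anchor $v$ and $\bar z\in\Gamma$, the inequality $\|u_n-\bar z\|\le\|t_n-\bar z\|$ from [3, Lemma 8] gives $\tau_n\|v-\bar z\|\le\|z_{n+1}-\bar z\|+\|t_n-\bar z\|$.

Put $e=z_1-z^*$ and define
$$d\nu(x)=x\,d\langle E(x)e,e\rangle,\qquad L=\max\operatorname{supp}\nu>0.$$
We have $L=\|M\|$ unless $e$ lies in one of the countably many proper closed subspaces $\ker E((\|M\|-1/k,\|M\|])$. We call a starting point *generic* if $L=\|M\|$. For a scalar function $p$, write $\|p\|_S^2=\int_Sp^2\,d\nu$, and omit $S$ when $S=[0,\infty)$.

Since $z_0=z_1$, we may assume $\alpha_1=0$. Define polynomials by $p_0=p_1=1$ and
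$$r_n=(1+\alpha_n)p_n+\alpha_np_{n-1},\qquad p_{n+1}(x)=(1-\tau_n)(\lambda_nx-1)r_n(x).\tag{5}$$

**Lemma 2.** Under (C1)–(C3), the scheme never stops. For $n\ge1$,
$$z_n-z^*=(-1)^{n-1}p_n(M)e,\qquad t_n-z^*=(-1)^{n-1}r_n(M)e,$$
and
$$a\|r_n\|^2\le\lambda_n\int xr_n^2\,d\nu\le\sigma_n\|r_n\|^2.\tag{6}$$
In particular, $\lambda_n\ge a/L$.

*Proof.* With $w=t_n-z^*$, we have $(I-J)At_n=GAw$ and $u_n-z^*=(I-\lambda_nM)w$. This gives the two representations by induction, for as long as the scheme runs.

Next, $\|r_n\|^2=\langle GAw,Aw\rangle$ and $\int xr_n^2\,d\nu=\|Mw\|^2$. So (6) follows from $gG\le G^2\le G$, and it implies $\lambda_n\ge a/L$. By (5) and induction, $p_{n+1}$ and $r_{n+1}$ are then positive on $(L/a,L]$. This interval has positive $\nu$-measure, so $t_{n+1}\notin\Gamma$. □

Near the top of the spectrum the error alternates in sign, so inertia amplifies it there at least as much as anywhere else. Both of the following proofs use this fact.

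**Theorem 1.** Under (C1)–(C3),
$$\limsup_{n\to\infty}\frac{\lambda_nL}{\sigma_n}\le K(a).$$

*Proof.* By rescaling $x$ and $\lambda_n$ in (5) and (6), assume $L=1$. Then $\ell_n:=1/\lambda_n\in(0,1/a]$. Put $P_n=p_n/p_n(1)$ and $R_n=r_n/r_n(1)$. The recurrence becomes
$$R_n=(1-\beta_n)P_n+\beta_nP_{n-1},\qquad P_{n+1}=k_nR_n,\qquad k_n(x)=\frac{x-\ell_n}{1-\ell_n},\tag{7}$$
where $\beta_n=\alpha_np_{n-1}(1)/r_n(1)$. Since $p_n(1)\ge(1-\tau)(a-1)p_{n-1}(1)$, we have
$$0\le\beta_n\le\beta:=\frac1{1+(1-\tau)(a-1)}<1.$$
Fix $\rho'>\rho(a)$, take $s,\theta,\varphi$ from Lemma 1, and put $U_n=\|P_n\|_{(s,1]}>0$.

**Step 1.** We show that
$$\frac{U_{n-1}}{U_n}\to1,\qquad \frac{\|R_n\|_{(s,1]}}{U_n}\to1,\qquad \frac1{U_n^2}\int_{(s,1]}xR_n^2\,d\nu\to1.\tag{8}$$
Let $\delta\in(0,1)$. On $[0,1]$ we have $0\le1-k_n(x)\le a(1-x)/(a-1)$. Hence there is $T\in(\max\{s,1/a,1-\delta\},1)$ such that
$$\frac1{1+(1-\beta)\delta}\le k_n\le1\quad\text{on }[T,1]\text{ for all }n.$$
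We claim that
$$(1+\delta)^{-1}\le P_n/P_{n-1}\le1+\delta\quad\text{on }[T,1].\tag{9}$$
This is clear for $n=1$. If it holds for $n$, then $R_n/P_n$ lies between $(1+(1-\beta)\delta)/(1+\delta)$ and $1+\delta$. Multiplication by $k_n$ gives the claim for $n+1$.

It follows that $U_n\ge(1+\delta)^{-n}\nu([T,1])^{1/2}$. Since $\delta$ is arbitrary, $\liminf U_n^{1/n}\ge1$.

On $(s,T)$ we have
$$-1<\frac{as-1}{a-1}\le k_n(x)\le T<1.$$
By (7), $P_n$ tends to zero at a uniform geometric rate there. Hence $\|P_n\|_{(s,T)}+\|P_{n-1}\|_{(s,T)}=o(U_n)$.

Together with (9) and $T>1-\delta$, this shows that $\|P_n-P_{n-1}\|_{(s,1]}$ and $\|(1-x)P_n\|_{(s,1]}$ are at most $(\delta+o(1))U_n$. Neither quantity depends on $\delta$, so both are $o(U_n)$. This proves (8).

**Step 2.** Put $V_n=U_n^{-2}\int_{[0,s]}\varphi P_n^2\,d\nu$. The first inequality in (6) gives
$$\int_{[0,s]}(a\ell_n-x)R_n^2\,d\nu\le\int_{(s,1]}(x-a\ell_n)R_n^2\,d\nu\le(1-a\ell_n)\|R_n\|_{(s,1]}^2.$$
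Multiply the first inequality in (2), with $\ell=\ell_n$, by $R_n^2$ and integrate. Using the second inequality in (2), we obtain
$$\int_{[0,s]}\varphi P_{n+1}^2\,d\nu\le\xi_n\int_{[0,s]}\varphi R_n^2\,d\nu+(1-\xi_n)\rho'\|R_n\|_{(s,1]}^2,\qquad 0\le\xi_n\le\theta.$$
By (7), convexity of the square and (8),
$$V_{n+1}\le(1+o(1))\big[\xi_n\max\{V_n,V_{n-1}\}+(1-\xi_n)\rho'\big].$$
Fix $\theta'\in(\theta,1)$. For large $n$, the excess $X_n=\max\{V_n-\rho',0\}$ satisfies
$$X_{n+1}\le\theta'\max\{X_n,X_{n-1}\}+o(1).$$
Thus $X_n$ is bounded, and taking upper limits gives $X_n\to0$.

**Step 3.** Since $\varphi\ge1$, Step 2 yields $\|R_n\|_{[0,s]}^2\le(\rho'+o(1))U_n^2$. By (6) and (8),
$$\frac{\lambda_n}{\sigma_n}\le\frac{\|R_n\|^2}{\int xR_n^2\,d\nu}\le1+\rho'+o(1).$$
Letting $\rho'\downarrow\rho(a)$ completes the proof. □

Theorem 1 leaves open the possibility of a long initial phase in which the stepsizes grow. The next theorem limits such growth uniformly.

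**Theorem 2.** There is $C_*\ge1$, depending only on $a$ and $\tau$, such that under (C1)–(C3),
$$\lambda_n\le C_*\lambda_k\qquad\text{for all }1\le k\le n.$$

*Proof.* Put $q=a^{1/3}$, so that $1<q^2<a<2$. Let $T_0=0$. For $n\ge1$, let $T_n$ be the smallest integer power of $q$ such that $\lambda_kT_n\ge q$ for all $k\le n$. Call $n$ a *jump* if $T_n>T_{n-1}$. At a jump, $T_{n-1}\le T_n/q$ and $\lambda_nT_n<q^2$. Put
$$N_n=\|p_{n+1}\|_{[T_n,\infty)},\qquad n\ge0.$$
We will prove that $\|p_{n+1}\|\le CN_n$. Constants denoted by $C$ depend only on $a$, $\tau$ and the index $j$ introduced below.

**Step 1: basic estimates.** Let $c=(1-\tau)(1-1/q)$ and $n\ge1$. For $x\ge T_n$, (5) gives $r_k(x)\ge p_k(x)>0$ for $1\le k\le n+1$, and
$$p_{k+1}(x)\ge c\lambda_kx\,r_k(x)\ge c\,p_k(x)\qquad(1\le k\le n).\tag{10}$$
Suppose that $s\le T_n$ and $\lambda_ns\le q^2$. Split the integral in (6) at $s$ and $T_n$, and apply (10) to the last part. This gives
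$$(a-q^2)\|r_n\|^2\le\lambda_nT_n\|r_n\|_{[s,T_n)}^2+c^{-2}N_n^2.\tag{11}$$
At a jump we may take $s=T_n$, so
$$N_{n-1}\le\|r_n\|\le CN_n\qquad\text{if }n\text{ is a jump}.\tag{12}$$
Use (12) at jumps and (10) at the other indices. For some $c_1=c_1(a,\tau)\in(0,1]$, we get
$$N_n\ge c_1\lambda_nT_nN_{n-1}\ge c_1N_{n-1}>0\qquad(n\ge1).\tag{13}$$

**Step 2: the spectrum near $T_n$.** We prove by induction on $j\ge0$ that
$$\|p_{n+1}\|_{[q^{-j}T_n,\infty)}\le C_jN_n\qquad(n\ge0).\tag{14}$$
For a given $j$, this statement and (13) imply
$$\|r_n\|_{[q^{-j}T_n,\infty)}\le CN_n\qquad(n\ge1).\tag{15}$$
Statement (14) is trivial if $j=0$ or $n=0$. Assume it for $j$, and fix $n\ge1$. Put $T=T_n$, $s=q^{-j-1}T$ and $\pi_i=p_i/p_i(T)$. As in (7), for $1\le i\le n$,
$$\pi_{i+1}(x)=\frac{\lambda_ix-1}{\lambda_iT-1}\big[(1-\beta_i)\pi_i(x)+\beta_i\pi_{i-1}(x)\big],\qquad 0\le\beta_i\le\frac1{1+c}.$$
Define $U_i=\|\pi_i\|_{[T,\infty)}$ and $V_i=\|\pi_i\|_{[s,T)}$.

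On $[T,\infty)$ the fraction is at least one. There, $\pi_{i+1}\ge c\pi_i/(1+c)$, and $\min\{\pi_i,\pi_{i+1}\}$ is nondecreasing in $i\le n$. Consequently,
$$U_i\le(1+1/c)\,U_{n+1}\qquad(1\le i\le n+1).$$

Let $k$ be the last jump not exceeding $n$. Since $s\ge q^{-j}T_{k-1}$, (14) and (13) give $\|p_k\|_{[s,T)}\le CN_k$. Since $\lambda_kT<2$, (12) gives $\|p_{k+1}\|_{[s,T)}\le\|r_k\|\le CN_k$. Also, $p_{k+1}(T)\le r_k(T)\le(2+1/c)p_k(T)$. Hence
$$\max\{V_k,V_{k+1}\}\le CU_{k+1}.$$

Now let $k<i\le n$, so that $T_i=T$. There are two cases.

- If $\lambda_i(s+T)\ge2$, the fraction has modulus at most one on $[s,T)$. Thus $V_{i+1}\le\max\{V_i,V_{i-1}\}$.
- Otherwise, $\lambda_is<1$ and $\lambda_iT<2$. Apply (11) with $qs$ in place of $s$, and then (15). This gives $\|p_{i+1}\|_{[s,T)}\le\|r_i\|\le CN_i$, that is, $V_{i+1}\le CU_{i+1}$.

It follows that $V_{n+1}\le C\max_{k\le i\le n}U_{i+1}\le CU_{n+1}$. This is (14) for $j+1$.

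**Step 3: the remaining spectrum.** Fix the least $j$ with $q^j\ge6/c_1^2$, and put $W_n=\|p_{n+1}\|/N_n$. Then $W_0=1$, and $W_1\le C$ by (12). For $n\ge2$, let $s=q^{-j}T_n$.

If $\lambda_ns\le1$, then $\lambda_nT_n\le q^j$. So (11) and (15) give $\|p_{n+1}\|_{[0,s)}\le\|r_n\|\le CN_n$.

If $\lambda_ns>1$, then (13) gives
$$\frac{\|p_{n+1}\|_{[0,s)}}{N_n}\le\frac{\lambda_ns\,\|r_n\|}{c_1\lambda_nT_nN_{n-1}}\le\frac{2W_{n-1}+W_{n-2}/c_1}{c_1q^j}\le\frac12\max\{W_{n-1},W_{n-2}\}.$$

Adding (14), we find in both cases that $W_n\le C+\frac12\max\{W_{n-1},W_{n-2}\}$. Hence $\sup_nW_n\le C$.

Finally, for $n\ge1$ we have $\|r_{n+1}\|\le2\|p_{n+1}\|+\|p_n\|\le CN_n$, whereas $\int xr_{n+1}^2\,d\nu\ge T_nN_n^2$. By (6),
$$\lambda_{n+1}\le C/T_n\le C\min_{k\le n}\lambda_k.\qquad\square$$

## 4 | THEORETICAL APPLICATIONS

### 4.1 | The split feasibility problem

Take the feasibility sets $\mathcal H_1$ and $\{y\}$. Then $G=I$ and $\|M\|=\|A\|^2$, so Theorem 1 and (1) give the following result.

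**Corollary 1.** Apply (4) to a consistent equation $Az=y$, with (C2), a generic starting point and $\sigma_n=\sigma\in(1,2)$. Then
$$\limsup_{n\to\infty}\lambda_n\|A\|^2\le2+\frac{\max\{3-2\sigma,0\}^2}{4(\sigma-1)}.$$

For the value $\sigma=3/2$ used in [3], every cluster point of the stepsizes therefore lies in $[3/(2\|A\|^2),\,2/\|A\|^2]$, whatever the inertia.

### 4.2 | A lower bound for the error

**Theorem 3.** Assume (C1)–(C3) and $\alpha_n\le\alpha<1$. Let $m>0$ satisfy $e_m:=E((0,m])e\ne0$ and
$$\tau+C_*\lambda_1m\le(1-\alpha)^2/4.\tag{16}$$
Then, for every $n\ge1$,
$$\operatorname{dist}(z_{n+1},\Gamma)\ge\|e_m\|\exp\Big(-\frac4{1-\alpha}\Big(C_*\lambda_1mn+\sum_{k=1}^n\tau_k\Big)\Big).\tag{17}$$
If also $\tau_n\to0$, then with $\kappa=L/m$ and $\delta=bK(a)/\kappa$,
$$\liminf_{n\to\infty}\operatorname{dist}(z_n,\Gamma)^{1/n}\ge1-\frac{\delta}{1-\alpha}-\frac{8\delta^2}{(1-\alpha)^3}.\tag{18}$$

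*Proof.* By Theorem 2 and (16), $\delta_n:=\tau_n+\lambda_nm\le(1-\alpha)^2/4$. Define
$$D_0=0,\qquad D_n=\delta_n+\frac{\alpha D_{n-1}}{1-D_{n-1}}.$$
Since $2\alpha/(1+\alpha)\le(1+\alpha)/2$, induction gives
$$0\le D_n\le\delta_n+\frac{1+\alpha}2D_{n-1}\le\frac{1-\alpha}2.\tag{19}$$
Fix $x\in(0,m]$. Put $d_0=0$, and define $d_n$ successively by $p_{n+1}(x)=-(1-d_n)p_n(x)$. By (5),
$$1-d_n=(1-\tau_n)(1-\lambda_nx)\Big(1-\frac{\alpha_nd_{n-1}}{1-d_{n-1}}\Big).$$
Inductively, all three factors lie in $(0,1]$ and $0\le d_n\le D_n$. Therefore
$$\operatorname{dist}(z_{n+1},\Gamma)\ge\|p_{n+1}(M)e_m\|\ge\|e_m\|\prod_{k=1}^n(1-D_k).$$
By (19), $\sum_{k\le n}D_k\le\frac2{1-\alpha}\sum_{k\le n}\delta_k$ and $1-D_k\ge\exp(-2D_k)$. Together with Theorem 2, this proves (17).

If $\tau_n\to0$, Theorem 1 gives $\limsup\delta_n\le\delta$. Put $\bar D=\limsup D_n$. Then (19) gives $\bar D\le2\delta/(1-\alpha)$, and the definition of $D_n$ gives $(1-\alpha)\bar D\le\delta+2\bar D^2$. These two inequalities yield (18). □

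*Remark 3.* Suppose that $\tau=0$ and $\lambda_1L\le R$. Then (16) holds whenever $\kappa\ge4C_*R/(1-\alpha)^2$. By (17), at least $(1-\alpha)\kappa\log2/(4C_*R)$ iterations are needed to bring the distance to $\Gamma$ down to $\|e_m\|/2$.

*Remark 4.* For $g=1$, $\sigma_n=3/2$ and $\alpha=1/2$, the right side of (18) is $1-4/\kappa-256/\kappa^2$. If $m=\min\operatorname{supp}\nu$, the fixed stepsize $2/(L+m)$ without inertia has convergence factor $1-2/\kappa+O(\kappa^{-2})$. Under the hypotheses of (18), adaptivity and inertia together therefore gain at most a factor of two over this fixed stepsize, to first order in $1/\kappa$.

## 5 | EXAMPLES

Let $\mathcal H_1=\mathcal H_2=\mathbb R^2$ and $A=\operatorname{diag}(\sqrt m,1)$ with $0<m<1$. Consider the equation $Az=0$, so that $z^*=0$, $g=1$ and $\|A\|=1$. The *slope* of $z$ is the second coordinate of $Az$ divided by the first. If $t_n$ has slope $c$, then
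$$\lambda_n=\sigma_n\frac{1+c^2}{m+c^2},\qquad Az_{n+1}=(1-\tau_n)\operatorname{diag}(1-\lambda_nm,\,1-\lambda_n)\,At_n.\tag{20}$$

**Example 5.1** (The constant $K(a)$ is optimal for every $a\in(1,2)$). Take $\sigma_n=a$. Let $\alpha_n=0$ for odd $n$, and for even $n$ let
$$\alpha_n=\alpha:=\max\Big\{\frac{3-2a}{2a-1},\,0\Big\}<1.$$
For odd $n$, (20) expresses the slope of $z_{n+2}$ as a function $\Psi_{m,\tau_n}(c)$ of the slope $c$ of $z_n$. This function is jointly continuous near $m=\tau_n=0$ and any $c>0$, and
$$\Psi_{0,0}(c)=F\big((1+\alpha)F(c)+\alpha c\big),\qquad F(c)=(a-1)c+\frac ac.$$

We check that $c_0=\rho(a)^{-1/2}$ is an attracting fixed point of $\Psi_{0,0}$.

If $a\ge3/2$, then $\alpha=0$, $F(c_0)=c_0$ and $F'(c_0)=2a-3\in[0,1)$.

If $a<3/2$, put $\hat c=\sqrt{a/(a-1)}$. Then $c_0=2(a-1)\hat c$ and $F(c_0)=(2(a-1)^2+\frac12)\hat c$. Hence
$$(1+\alpha)F(c_0)+\alpha c_0=\hat c,\qquad F(\hat c)=c_0,\qquad F'(\hat c)=0.$$

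In both cases, $\Psi_{0,0}$ maps every sufficiently short closed interval $S$ centered at $c_0$ into its interior. Fix such an $S$, and choose $z_0=z_1$ with slope $c_0$. For small $m$ and $\tau_n=1/(n+n_0)$ with large $n_0$, all odd iterates have slopes in $S$. By (20),
$$\limsup_{n\to\infty}\frac{\lambda_n}{a}\ge\min_{c\in S}\frac{1+c^2}{m+c^2}.$$
By shrinking $S$ and then $m$, we make the right side arbitrarily close to $1+c_0^{-2}=K(a)$.

These parameters are admissible for Algorithm 1 of [3] with $h=0$. Indeed, for small $m$ and $\tau_n$, the first coordinate is multiplied by a number in $(0,1-am]$ over each pair of steps, and the slopes stay bounded. Thus $z_n\to0$ geometrically, and $\alpha_n\|z_n-z_{n-1}\|/\tau_n\to0$.

In particular, for each constant $\sigma\in(1,3/2)$ there are a problem and admissible inertial parameters with $\limsup\lambda_n>2/\|A\|^2$.

**Example 5.2** (Both stepsize bounds fail at $a=1$). This is the classical two-step oscillation [4]. Take $\sigma_n=1$ and $\alpha_n=0$. By (20), each step sends the slope $c$ to $-1/c$. Starting from $c=m^{-1/2}$, we obtain
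$$\lambda_{2k-1}=\frac{1+m}{1+m^2},\qquad \lambda_{2k}=\frac{1+m}{2m}.$$
Both $\limsup\lambda_nL$ and $\lambda_2/\lambda_1$ are unbounded as $m\to0$.

For constant $\sigma\in(1,2)$ and $B_2=dI$, condition (C3) amounts to $(\sigma-1)\gamma d>1$. If equality holds instead, then $G=\sigma^{-1}I$, and the iterates and the products $\lambda_nL$ are those just computed. So the strict inequality is also needed in this case.

## 6 | CONCLUSIONS

For the linear problems and over-relaxed schemes described by (C1)–(C3), the optimal asymptotic bound for $\lambda_nL/\sigma_n$ is $K(a)$, and the stepsizes are nonincreasing up to a dimension-free factor. For linear equations, $\sigma=3/2$ is the smallest constant factor in $(1,2)$ for which no inertial sequence can raise the ceiling above $2/\|A\|^2$.

The results do not cover a nonzero $B_1$, a nonlinear $B_2$, an anchor outside $\Gamma$, or effective relaxation factors at most one. In particular, they do not contradict the numerical tables in [3]. They show that, with inertia bounded away from one, over-relaxed versions of these algorithms admit no general linear convergence factor better than $1-O(1/\kappa)$ when the anchoring weights are small.
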